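# Active Ranking under Weak Stochastic Transitivity with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of $n$ items from adaptively chosen noisy comparisons under Weak Stochastic Transitivity. Let $h_1\ge\dots\ge h_{n-1}$ be the inverse squared probability gaps of the adjacent pairs. The Probe-Rank algorithm of Lou et al. uses $O\big(n\sum_j h_j(\log\log h_j+\log(n/\delta))\big)$ comparisons. We give a $\delta$-correct algorithm, Backtrack-Rank, that needs no knowledge of the gaps and uses
$$O\Big(n\sum_{j\ge2}h_j+\sum_jh_j\log(1/\delta)+h_1\log\log h_1\Big)$$
comparisons in expectation. The same bound holds with probability $1-\delta$ when the coefficient of $\log(1/\delta)$ is replaced by $h_1+nh_2$. In both versions, the first two terms are minimax optimal up to universal constants, simultaneously in $n$, $\delta$ and the profile of gaps. The last term is the unavoidable cost of not knowing the smallest gap.

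## 1 Introduction

Rankings of players, products and search results are often inferred from pairwise comparisons with random outcomes. A basic requirement for this task is *Weak Stochastic Transitivity (WST)*: the better item of each pair wins with probability above $\frac12$. *Strong Stochastic Transitivity (SST)* adds that comparisons get no harder as the items move apart in the ranking. Without SST, almost all of the information may lie in the $n-1$ adjacent pairs, and the learner does not know which pairs these are.

Lou, Jin, Wu, Xu, Gu and Farnoud [1] showed that the adjacent pairs suffice. Write $h_1\ge\dots\ge h_{n-1}$ for their inverse squared gaps. Theorem 2 of [1] states that, with probability at least $1-\delta$, Probe-Rank finds the ranking within
$$O\Big(n\sum_{j=1}^{n-1}h_j\big(\log\log h_j+\log(n/\delta)\big)\Big)\tag{1}$$
comparisons. Up to constants, this is the price of $n$ highly reliable tests for each adjacent pair. It multiplies the cost of searching for the pair by the costs of a union bound, of confidence, and of learning the scale of the gap. We determine how these costs combine in an optimal algorithm.

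**Contribution.** Let $H=\sum_jh_j$ and $H'=H-h_1$. Our algorithm, *Backtrack-Rank*, has expected sample complexity
$$O\big(nH'+H\log(1/\delta)+h_1\log\log h_1\big).\tag{2}$$
With probability at least $1-\delta$, it returns the true ranking within
$$O\big(nH'+(h_1+nh_2)\log(1/\delta)+h_1\log\log h_1\big)\tag{3}$$
comparisons. The search term $nH'$ carries no logarithm and omits the hardest pair. Confidence enters additively, and only one iterated logarithm remains. We prove that every term of (2) and (3) is necessary. In particular, when all adjacent gaps are known to be at least $\Delta\le\frac14$, the minimax sample complexity is
$$\Theta\big((n^2+n\log(1/\delta))/\Delta^2\big).$$

## 2 Preliminaries

**Notation.** The items form the set $[n]$, with $n\ge2$. Item $v$ wins a comparison against $u$ with probability $p_{v,u}=1-p_{u,v}$, independently of the past. Put $\Delta_{v,u}=|p_{v,u}-\frac12|$ and $\mu_{v,u}=2p_{v,u}-1$. The *lead* of the ordered pair $(v,u)$ in a batch of comparisons is the number of wins of $v$ minus the number of wins of $u$. Logarithms are natural unless a base is shown, and $a^+=\max(a,0)$. The notation $O,\Omega,\Theta$ hides universal constants only.

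**Problem setup.** A WST instance has a true ranking $\sigma_1\succ\dots\succ\sigma_n$ such that $p_{v,u}>\frac12$ whenever $v\succ u$. For $u\ne\sigma_1$, the *predecessor* $u^-$ is the item immediately above $u$, and $h(u)=\Delta_{u^-,u}^{-2}$. Sorting these numbers gives $h_1\ge\dots\ge h_{n-1}\ge4$. We set $h_2=0$ if $n=2$. With $H$ and $H'$ as above,
$$n\le H\le h_1+nh_2,\qquad n^2\le h_1+nH'.\tag{4}$$
The bound in [1] is written in terms of $\widetilde\Delta_i$, the smallest gap between $i$ and an adjacent item. Each adjacent pair has two endpoints, so that form agrees with (1) up to constants.

**Definition 1** ($\delta$-correct algorithm). *An algorithm is $\delta$-correct on a class of instances if, on each of them, the probability that it stops and outputs $\sigma$ is at least $1-\delta$. When no class is named, we mean all WST instances.*

We write $T$ for the number of comparisons that an algorithm makes.

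## 3 Related work

Feige et al. [4] showed that sorting takes $\Theta(n\Delta^{-2}\log(n/\delta))$ comparisons when every pair has a known gap $\Delta$. The IIR algorithm of Ren et al. [3] adapts to unknown gaps, but depends on $\Delta_i=\min_{j\ne i}\Delta_{i,j}$. Under WST this quantity can be arbitrarily smaller than the adjacent gaps. Probe-Rank [1] removed that dependence. Jin et al. [2] extended the adjacent-gap guarantee to several oracles. They also proved a lower bound for approximate ranking under WST, following the quadratic lower bound of [5]. Table 1 lists the guarantees for exact ranking.

Table 1: Exact ranking under WST. Here $\widetilde O$ hides logarithmic factors.

| Algorithm | Sample complexity |
|---|---|
| IIR [3] | $O\big(\sum_i\Delta_i^{-2}(\log\log\Delta_i^{-1}+\log\frac n\delta)\big)$ |
| Probe-Rank [1] | $O\big(nH\log\frac n\delta+n\sum_jh_j\log\log h_j\big)$ |
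| RMO-WST [2], one oracle | $\widetilde O(nH)$ |
| Backtrack-Rank, in expectation | $O\big(nH'+H\log\frac1\delta+h_1\log\log h_1\big)$ |
| Backtrack-Rank, with probability $1-\delta$ | $O\big(nH'+(h_1+nh_2)\log\frac1\delta+h_1\log\log h_1\big)$ |

Karnin [6] separated search from verification in structured bandit problems, and we follow that design. For finding a Condorcet winner, Saad et al. [7] obtained bounds with separate search and certification terms, up to polylogarithmic factors. They also showed that the expectation and the $(1-\delta)$-quantile of the sample size can have different orders. The difference between (2) and (3) is the counterpart of this phenomenon for full ranking.

The iterated logarithm goes back to Farrell [8], and Chen and Li [9] showed that it is needed at almost all scales. In best-arm identification, a single additive term of this kind was recently shown to suffice [10, 11]. In generalized sorting, only the adjacent pairs are guaranteed to be comparable, and $O(n\log n)$ expected queries suffice [12]. There, however, comparisons are noiseless and the usable pairs are given in advance.

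Several of our ingredients have earlier sources. Removing the item that nobody beats is the principle of Probe-Rank. Correcting errors by a backtracking walk with a padded end is due to [4]. Abandoning a coin when a random walk falls too low is standard in the search for a biased coin [13]. Our final test is a mixture test in the style of Robbins [14]. The new parts are the accounting that shares one search across all steps of the walk, the treatment of the hardest pair, and the screening rule that limits the number of final tests.

## 4 Proposed algorithm

Backtrack-Rank works in stages with doubling budgets. Each stage produces a bounded number of candidate rankings and then tests them. Every batch of comparisons is fresh.

**Searching for a better item.** Candidates come from a subroutine called Walk, with an integer batch size $b\ge1$ and a threshold $\ell\ge4$. During a Walk, each item $u$ keeps:

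- a counter $c_u$, initially $1$, which defines its *level* $r_u=\lfloor\log_2c_u\rfloor$;
- a score $w_u(v)$ for each $v\ne u$, initially $0$.

To *blame* $u$ is to increase $c_u$ by one and, if its level changes, to reset all scores $w_u(\cdot)$ to zero. Scores otherwise persist between calls of the next subroutine, which looks for evidence that some member of $A$ ranks above $u$.

---
**Subroutine 1** Challenge$(u,A)$

1. Set $d=0$ and $m=b2^{r_u}$.
2. If no $v\in A$ has $w_u(v)\ge0$, return *stuck*. Otherwise take the first such $v$.
3. *Probe* $(v,u)$ by comparing the pair $m$ times. The probe succeeds if the lead exceeds $\sqrt{2\ell m}$.
4. On success, add $1$ to both $d$ and $w_u(v)$. On failure, subtract $1$ from $d$ and $2$ from $w_u(v)$.
5. If $d=1$, return *beaten*. Otherwise go to step 2.
---

The different penalties in step 4 force each item to make only $O(n)$ probes per level during an entire Walk, whatever the outcomes are.

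**Building the ranking with backtracking.** Walk keeps a stack $\pi=(\pi_1,\pi_2,\dots)$, intended to hold the best items in order. Entries are pushed and popped at the end. Positions beyond $n$ hold blanks.

---
**Subroutine 2** Walk$(b,\ell)$

Initialize the counters, the scores and an empty stack. Perform $7n$ rounds of steps 1–3.

1. Let $k=\min(|\pi|,n)$, and let $S$ be the set of items not on the stack.
2. *Audit* (skipped if $k=0$). Call Challenge$(\pi_j,\{\pi_{j-1}\})$ for $2\le j\le k$, and Challenge$(u,(S\cup\{\pi_k\})\setminus\{u\})$ for $u\in S$. If any call is stuck, blame one stuck item, pop the stack, and end the round.
3. *Extension.* If $S=\emptyset$, push a blank. Otherwise call Challenge$(u,S\setminus\{u\})$ for all $u\in S$. If exactly one item is stuck, push it. If several are stuck, blame two of them.

Output $(\pi_1,\dots,\pi_n)$ if $|\pi|\ge n$. In all cases, report the items blamed more than $n$ times as *suspects*.

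---

There are at most $14n$ blames, and hence at most $13$ suspects.

**Example 1.** Suppose that $1\succ2\succ3\succ4$ and that an error has produced the stack $(1,3)$. In the audit, item $2$ is challenged by $\{3,4\}$. It is likely to be stuck, in which case $3$ is popped. The next extension can then push $2$. The other items keep their scores, so their searches do not start over.

**The hardest pair.** If the budget is too small for just one adjacent pair, then a failed Walk is likely to name the lower item of that pair as a suspect. A Walk in the opposite direction names the upper item. We can then guess the pair. In a Walk *with hint* $(v,u)$, every probe of the ordered pair $(v,u)$ is declared a success without sampling.

---
**Subroutine 3** Shortlist$(b,\ell)$

1. Run Walk, and let $Y$ be its set of suspects.
2. Run Walk with every comparison outcome flipped, and reverse its output. Let $X$ be its set of suspects.
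3. For each $(v,u)\in X\times Y$ with $v\ne u$, run Walk with hint $(v,u)$.
4. Return all rankings produced. There are at most $2+13^2=171$.
---

**Testing a candidate.** A permutation $\pi$ equals $\sigma$ exactly when all its *consecutive pairs* $(\pi_j,\pi_{j+1})$ have positive mean lead. Verify tests this condition. Screen makes it unlikely that Verify is called many times while the budget is still too small.

---
**Subroutine 4** Screen$(\pi,B,s)$

1. Compare each consecutive pair $B/n$ times, and select one with the smallest lead.
2. Compare the selected pair $B$ more times. Pass if the lead in this batch exceeds $\sqrt B\,\big(4+2\sqrt{\log(s+1)}\big)$.
---
**Subroutine 5** Verify$(\pi,B,\alpha)$

1. Put $\lambda_i=2^i/\sqrt B$ for integers $i\ge0$.
2. Compare each consecutive pair in turn, until its lead $D_m$ after $m$ comparisons satisfies $\lambda_iD_m-\lambda_i^2m/2\ge\log(2^{i+1}/\alpha)$ for some $i$.
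3. Accept if all pairs finish within $B$ comparisons in total. Otherwise reject when this budget runs out.
---
**Algorithm 6** Backtrack-Rank$(\delta,b_0)$, for an integer $b_0\ge1$ (by default $b_0=1$)

Set $L=\log(20/\delta)$, $\ell=4+L/n$ and $t=0$. Write $B_s=2^sn^2b_0$. For each stage $s=1,2,\dots$ and each $\pi$ in Shortlist$(2^sb_0,\ell)$:

1. If Screen$(\pi,B_s,s)$ does not pass, move to the next candidate.
2. Increase $t$ by one and set $\alpha=\delta/(600\min(s,t)^2)$.
3. If Verify$(\pi,B_s,\alpha)$ accepts, return $\pi$.
---

## 5 Upper bound on the sample complexity of Backtrack-Rank

**Theorem 2.** *Let $0<\delta\le\frac12$. Backtrack-Rank is $\delta$-correct, and on every WST instance*
$$\mathbb E[T]=O\big(nH'+H\log(1/\delta)+h_1\log\log h_1\big).$$
*Moreover, with probability at least $1-\delta$, it outputs $\sigma$ and*
$$T=O\big(nH'+(h_1+nh_2)\log(1/\delta)+h_1\log\log h_1\big).$$

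Appendix A contains the proof.

The high-probability bound never has larger order than (1). The expectation bound is smaller than (1) by a factor $\Omega(\log n)$ on every instance. The gain can also be polynomial, as the following cases show.

| Adjacent gaps | $\delta$ | Bound (1) | Bounds (2) and (3) |
|---|---|---|---|
| all constant | $1/n$ | $n^2\log n$ | $n^2$ |
| all constant | $e^{-n}$ | $n^3$ | $n^2$ |
| one equal to $1/n$, the rest constant | constant | $n^3\log n$ | $n^2\log\log n$ |

**Remark.** When nonadjacent pairs are informative, as under SST, IIR can be faster. Alternating comparisons between IIR and Backtrack-Rank, each with error parameter $\delta/2$, attains the smaller of their high-probability bounds up to a constant.

## 6 Lower bounds

For a profile $g_1\ge\dots\ge g_{n-1}\ge16$, let $\mathcal C(g)$ be the class of WST instances with $h_j\le g_j$ for all $j$. Put $G=\sum_jg_j$ and $G'=G-g_1$, with $g_2=0$ if $n=2$. We consider two minimax quantities, and in both the algorithm may know $g$.

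- $\mathcal E(g,\delta)$ is the infimum of $\sup_{\mathcal C(g)}\mathbb E[T]$ over algorithms that are $\delta$-correct on $\mathcal C(g)$.
- $\mathcal Q(g,\delta)$ is the least $N$ for which some algorithm outputs $\sigma$ within $N$ comparisons with probability at least $1-\delta$, on every instance of $\mathcal C(g)$.

**Theorem 3.** *For every $n\ge2$, every such profile and every $0<\delta\le\frac1{16}$,*
$$\mathcal E(g,\delta)=\Theta\big(nG'+G\log(1/\delta)\big),\qquad \mathcal Q(g,\delta)=\Theta\big(nG'+(g_1+ng_2)\log(1/\delta)\big).$$

The term $G\log(1/\delta)$ is the usual verification cost; compare [3]. The terms with a factor $n$ come from hiding items inside a known chain. Hiding an item takes two small gaps, one on each side, which explains why $g_1$ has no such factor.

Lou et al. [1, Section 7] conjectured a worst-case cost of $\Omega(n^2\Delta^{-2}\log(1/\delta))$ when the adjacent gaps equal $\Delta$. Theorems 2 and 3 show that, for a fixed gap, this rate is correct at constant confidence and too large when $n$ and $1/\delta$ both grow.

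The remaining term of Theorem 2 is necessary when the gaps are unknown. The next statement adapts the arguments of [8, 9].

**Proposition 4.** *Fix a $\delta$-correct algorithm with $\delta\le\frac1{16}$, a WST instance and one adjacent pair. For $j\ge2$, let $P_j$ be the instance obtained by changing that pair's gap to $2^{-j}$. As $J\to\infty$, all but $O(\sqrt J\log\log J)$ indices $j\le J$ satisfy*
$$P_j\big(T>4^j\log(j)/16\big)>1/4.$$

For large $j$ we have $h_1=4^j$, so this is a lower bound of order $h_1\log\log h_1$. Ren et al. [3] state a lower bound with a sum of iterated logarithms, valid outside a negligible set of scales. It is consistent with Theorem 2, because at almost all scales the largest term dominates that sum.

Theorem 3 and Proposition 4 are proved in Appendix B.

## 7 Conclusion and future work

We determined the minimax cost of exact ranking under WST, up to universal constants, as a function of the sorted adjacent gaps. One algorithm attains both the expected and the high-probability rate, with a single necessary extra term for adaptation. Our constants are large, and we make no claim about practical performance. Finding the leading constants is a natural next question. Another is to obtain equally sharp bounds that also use the positions of the small gaps or the nonadjacent probabilities.

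## A Proof of the upper bound for Backtrack-Rank

We use three standard facts.

- *Hoeffding's inequality.* A sum of $m$ independent $\pm1$ variables exceeds its mean by at least $a\ge0$ with probability at most $e^{-a^2/(2m)}$. The same bound holds for the lower tail.
- *The maximal inequality.* A nonnegative supermartingale or reverse martingale with initial mean $q$ ever reaches $a>0$ with probability at most $q/a$.
- *Weighted exponential tails.* Let $Z_j\ge0$ be independent, with $\Pr(Z_j>\zeta)\le e^{-\zeta}$ for all $\zeta\ge0$. If $0\le a_j\le a$ and $x\ge0$, then
$$\Pr\Big(\sum_ja_jZ_j>2\sum_ja_j+2ax\Big)\le e^{-x}.\tag{5}$$
This follows from Markov's inequality and $\mathbb Ee^{\theta Z_j}\le(1-\theta)^{-1}\le e^{2\theta}$, taken at $\theta=a_j/(2a)\le\frac12$.

We first bound the cost of a Walk.

**Lemma 5.** *For every sequence of outcomes, with or without a hint, Walk$(b,\ell)$ terminates within $1380n^2b$ comparisons.*

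*Proof.* Fix an item $u$ and a level. At any moment, let $N_+$ and $N_-$ count the successful and failed probes made so far by calls Challenge$(u,\cdot)$ at this level.

No score falls below $-2$, so summing the scores gives $N_+-2N_-\ge-2n$. There are at most $14n$ calls for $u$. Each call, finished or not, contributes at most $1$ to $N_+-N_-$. Therefore
$$N_++N_-=3(N_+-N_-)-2(N_+-2N_-)\le46n.$$
In particular, every call terminates. In terms of the final counters, the calls for $u$ use at most $46nb\sum_{r\le r_u}2^r\le92nbc_u$ comparisons. Finally, $\sum_uc_u\le15n$. $\square$

Fix an adjacent pair $z\succ y$ with $h(y)=h_1$. In the next two lemmas, assume that $\ell\ge4$, $x\ge0$ and
$$bn\ge8(\ell H'+h_2x).\tag{6}$$
Call a blame of $u$ *unjust* if it results from a stuck call Challenge$(u,A)$ with $u^-\in A$. Blames of $\sigma_1$ are never unjust.

**Lemma 6.** *In a Walk with no hint or with hint $(z,y)$, with probability at least $1-e^{-x}$ the items other than $y$ receive at most $n$ unjust blames in total.*

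*Proof.* For each ordered pair and each level, draw in advance an infinite sequence of independent probe outcomes. The Walk reads each sequence in order. Give a success the value $+1$ and a failure the value $-2$.

For $u\notin\{\sigma_1,y\}$, call level $r$ *unlucky* if the sequence for $(u^-,u)$ at level $r$ has a negative partial sum. An unjust blame requires $w_u(u^-)<0$, so it can occur only at an unlucky level. Let $K_u$ be the supremum of $2^r$ over the unlucky levels, or $0$ if there are none. At most $2^r$ blames of $u$ occur at level $r$. Hence $u$ receives at most $2K_u$ unjust blames.

Suppose that $m=b2^r\ge2\ell h(u)$, and write $\Delta=\Delta_{u^-,u}$. The probe threshold is at most $m\Delta$, while the mean lead is $2m\Delta$. So a probe fails with probability $q\le e^{-m/(2h(u))}$. A negative partial sum means that the running fraction of failures exceeds $\frac13$. This fraction is a reverse martingale with mean $q$, so the level is unlucky with probability at most $3q$.

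Put $Z_u=\big(bK_u/(2h(u))-\ell\big)^+$. For $\zeta\ge0$, a union bound over the levels with $b2^r>2h(u)(\ell+\zeta)$ gives
$$\Pr(Z_u>\zeta)\le3\sum_{i\ge0}e^{-2^i(\ell+\zeta)}\le\frac{3e^{-\ell-\zeta}}{1-e^{-4}}\le e^{-\zeta}.$$
The variables $Z_u$ are independent, because they depend on disjoint families of sequences. By (5) and (6), with probability at least $1-e^{-x}$,
$$\sum_{u\notin\{\sigma_1,y\}}2K_u\le\frac4b\sum_{u\notin\{\sigma_1,y\}}h(u)(\ell+Z_u)\le\frac4b(\ell H'+2H'+2h_2x)\le n.\qquad\square$$

**Lemma 7.** *Let $\eta=e^{-x}+e^{-(\ell-4)n}$.*

1. *With probability at least $1-\eta$, a Walk without a hint outputs $\sigma$ or reports $y$ as a suspect.*
2. *With probability at least $1-\eta$, a Walk with hint $(z,y)$ outputs $\sigma$.*
3. *With probability at least $1-3\eta$, Shortlist$(b,\ell)$ contains $\sigma$.*

*Proof.* We treat the two Walks together. Consider a call Challenge$(u,A)$ in which $u$ ranks above every member of $A$. The hint is not used in such a call. Given the past, each probe succeeds with probability at most $\epsilon=e^{-\ell}$. Thus $((1-\epsilon)/\epsilon)^d$ is a supermartingale, and the call returns *beaten* with conditional probability at most $\epsilon/(1-\epsilon)\le2e^{-\ell}$.

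Call the stack *correct* if it is a prefix of $\sigma$ followed by infinitely many blanks. In each round we designate at most one call of the above kind as *critical*.

- Suppose that the stack is incorrect and $\pi_j\succ\pi_{j-1}$ for some $2\le j\le k$. Take the audit call for the first such $\pi_j$.
- Suppose that the stack is incorrect and $\pi_1\succ\dots\succ\pi_k$. These are not the best $k$ items, so the best item of $S$ exists and ranks above $\pi_k$. Take its audit call.
- Suppose that the stack is correct and $S\ne\emptyset$. Take the extension call for the best item of $S$, if that call is made.

A round is *misled* if its critical call returns *beaten*. By the conditional bound above, the probability of $n$ or more misled rounds is at most
$$\binom{7n}{n}(2e^{-\ell})^n\le(14e^{1-\ell})^n\le e^{-(\ell-4)n}.\tag{7}$$

Let $a$ be the length of the longest correct prefix of the stack, and put $\Phi=2a-|\pi|$. Initially $\Phi=0$, and each round changes $\Phi$ by at most $1$. We claim that $\Phi$ increases in every round that is not misled and has no unjust blame.

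If the stack is incorrect, the critical call is stuck. An entry outside the correct prefix is then popped, and $\Phi$ increases.

If the stack is correct, every audit call has $u^-\in A$. A stuck audit call would therefore lead to an unjust blame, so the round reaches the extension. If $S$ is empty, a blank is correctly pushed. Otherwise the best item of $S$ is stuck. Every other item of $S$ has its predecessor in $S$, so a second stuck item would lead to an unjust blame. Hence the best item is pushed, which proves the claim.

By Lemma 6 and (7), with probability at least $1-\eta$ there are at most $n$ misled rounds and at most $n$ unjust blames of items other than $y$. If $y$ also receives at most $n$ unjust blames, then at the end
$$a\ge\Phi\ge7n-2\cdot3n=n,$$
and the output is $\sigma$. Otherwise $y$ is a suspect. This proves part 1. With the hint, $w_y(z)$ never becomes negative, so $y$ receives no unjust blame. This proves part 2.

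Flipping all outcomes reverses the ranking and preserves the adjacent gaps. By part 1, with probability at least $1-\eta$, step 2 of Shortlist produces $\sigma$ or has $z\in X$. So, except with probability $2\eta$, either one of the first two steps produces $\sigma$ or the hint $(z,y)$ is tried. The hinted Walk uses fresh samples, and part 3 follows from part 2. $\square$

We turn to the two tests. For $B>0$ and $\kappa\ge1$,
$$\sum_jh_j\log(B/h_j)\le2B/\kappa+H\log\kappa+H'\log n.\tag{8}$$
To see this, apply $\log\xi\le\xi/\kappa+\log\kappa$ to the term $j=1$. Apply the same inequality with $\kappa n$ in place of $\kappa$ to the other terms.

**Lemma 8.** *Let $0<\alpha<1$ and $x\ge0$. Verify$(\pi,B,\alpha)$ accepts any given $\pi\ne\sigma$ with probability at most $\alpha$. It accepts $\sigma$ with probability at least $1-e^{-x}$ if*
$$B\ge24H+8H\log(1/\alpha)+4H'\log n+8h_1x.\tag{9}$$

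*Proof.* A permutation $\pi\ne\sigma$ has a consecutive pair with negative mean lead. For this pair, each process $\exp(\lambda_iD_m-\lambda_i^2m/2)$ is a supermartingale starting at $1$. The pair therefore finishes with probability at most $\sum_{i\ge0}\alpha2^{-i-1}=\alpha$.

Now let $\pi=\sigma$, and ignore the budget. Consider an adjacent pair with gap $\Delta$ and $h=\Delta^{-2}$. Since $B\ge h$, some $i\ge0$ satisfies $\Delta/2<\lambda_i\le\Delta$. Its threshold $\log(2^{i+1}/\alpha)$ is at most
$$a=\log(2/\alpha)+\tfrac12\log(B/h).$$
If the pair is unfinished after $m\ge4ah$ comparisons, then $D_m<\Delta m/2+2a/\Delta\le\Delta m$. This has probability at most $e^{-m/(2h)}$. The finishing time is thus at most $1+4ah+2hZ$, where $Z\ge0$ satisfies $\Pr(Z>\zeta)\le e^{-\zeta}$. These variables are independent across pairs.

By (5), with probability at least $1-e^{-x}$ the total time is at most
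$$n+4H\log(2/\alpha)+2\sum_jh_j\log(B/h_j)+4H+4h_1x.$$
By $n\le H$ and (8) with $\kappa=8$, this is at most
$$B/2+12H+4H\log(1/\alpha)+2H'\log n+4h_1x,$$
which is at most $B$ by (9). $\square$

Call stage $s$ *early* if $B_s\le h_1$, and *late* otherwise. Let $V$ be the number of calls to Verify in early stages.

**Lemma 9.** *We have $\mathbb E[V]\le171n^3$. For $x\ge0$, Screen$(\sigma,B,s)$ passes with probability at least $1-e^{-x}$ if*
$$B\ge3h_1\big(4+\log(s+1)+x\big).\tag{10}$$

*Proof.* Consider any candidate in an early stage. It has a consecutive pair $f_0$ with $\mu_{f_0}\le2/\sqrt{B_s}$. For $\sigma$ this is the pair $(z,y)$, and any other permutation has a pair with negative mean.

Let $f$ be a consecutive pair with $\mu_f>4/\sqrt{B_s}$. Then $\mu_f-\mu_{f_0}\ge\mu_f/2$. Screen can select $f$ only if its lead is at most that of $f_0$. Hoeffding's inequality, applied to the $2B_s/n$ comparisons of these two pairs, bounds the probability of this event by
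$$\exp\Big(-\frac{B_s\mu_f^2}{16n}\Big)\le\frac{16n}{B_s\mu_f^2}.$$
If instead the selected pair has mean at most $4/\sqrt{B_s}$, it passes with probability at most $(s+1)^{-2}$. So every candidate passes with conditional probability at most
$$\frac1{(s+1)^2}+\sum_{f:\ \mu_f>4/\sqrt{B_s}}\frac{16n}{B_s\mu_f^2},$$
where the sum is now over all ordered pairs of items.

Sum this bound over the early stages. The first terms total less than $1$. Each of the $\binom n2$ pairs with positive mean contributes a geometric series with sum at most $2n$. A stage has at most $171$ candidates, so $\mathbb E[V]\le171\big(1+2n\binom n2\big)\le171n^3$.

For the second statement, (10) and the Cauchy–Schwarz inequality give $\sqrt{B/h_1}\ge2+\sqrt{\log(s+1)}+\sqrt x$. Whichever adjacent pair is selected, its mean lead in the new batch is at least $2B/\sqrt{h_1}$. This exceeds the threshold by at least $2\sqrt{Bx}$, and Hoeffding's inequality finishes the proof. $\square$

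*Proof of Theorem 2.* We allow a general $b_0$, which is needed for Theorem 3. Put
$$B_0=n^2b_0,\qquad\Lambda=\log\big(2+(\log_2(h_1/B_0))^+\big),\qquad\Gamma=B_0+nH'+HL+h_1\Lambda.$$

**Correctness.** Each value of $t$ occurs in at most one call to Verify, and each value of $s$ occurs in at most $171$ calls. Since $\min(s,t)^{-2}\le s^{-2}+t^{-2}$, the values of $\alpha$ along any execution sum to at most
$$\frac\delta{600}\cdot172\cdot\frac{\pi^2}6<\frac\delta2.$$
Each $\alpha$ is fixed before its test starts. By Lemma 8, a wrong ranking is returned with probability at most $\delta/2$. Almost sure termination follows from the expectation bound below.

**Sample complexity.** By Lemma 5, stage $s$ uses $O(B_s)$ comparisons, and so do the first $s$ stages together. We claim that there is a universal $C\ge1$ with the following property. If $x\ge0$ and
$$B_s\ge C\big(\Gamma+H'\log(V+1)+(h_1+nh_2)x\big),\tag{11}$$
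then, given the history before stage $s$, the algorithm continues beyond that stage with probability at most $5e^{-x}+3e^{-L}$.

A stage satisfying (11) is late, so $V$ is already determined when it begins. Put $\rho=B_s/h_1>1$. At most $1+\log_2\rho\le2\rho$ of the first $s$ stages are late. Also, $s=\log_2(h_1/B_0)+\log_2\rho$. Hence, throughout stage $s$,
$$t\le\bar t:=342(V+1)\rho,\qquad s+1\le e^\Lambda-1+\rho\le e^\Lambda\rho.$$
Use $H\log\rho\le\sum_jh_j\log(B_s/h_j)$ and (8) with $\kappa=64$. This gives
$$\begin{aligned}h_1\log(s+1)+H'\log\bar t&\le h_1\Lambda+H'\log(342(V+1))+H\log\rho\\&\le B_s/32+O\big(\Gamma+H'\log(V+1)\big).\end{aligned}$$
The left side bounds both $H\log\min(s,t)$ and $h_1\log(s+1)$. These appear in (9) and (10) with coefficients $16$ and $3$, respectively. So (11) implies both (9) and (10) when $C$ is large enough. Condition (6) reads
$$B_s\ge32nH'+8LH'+8nh_2x,$$
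and it also follows from (11).

Since $(\ell-4)n=L$, Lemma 7 puts $\sigma$ on the shortlist except with probability $3e^{-x}+3e^{-L}$. If the algorithm reaches this candidate, Lemmas 8 and 9 show that it is returned except with probability $2e^{-x}$. This proves the claim.

Let $s^*$ be the first stage index satisfying (11). Then $B_{s^*}$ is at most twice the right side of (11).

For the expectation, take $x=4$, so that $5e^{-x}+3e^{-L}<\frac14$. Given the history of the early stages, stage $s^*+j$ is reached with probability at most $4^{-j}$ and costs $O(2^jB_{s^*})$. Thus $\mathbb E[T]=O(\mathbb E[B_{s^*}])$. Lemma 9 and Jensen's inequality give $\mathbb E\log(V+1)=O(\log n)$. Therefore
$$\mathbb E[T]=O(\Gamma).\tag{12}$$

For the high-probability bound, take $x=L$. By Markov's inequality, $V\le171n^3e^L$ except with probability $e^{-L}$. The algorithm continues beyond stage $s^*$ with probability at most $8e^{-L}$. These probabilities total less than $\delta/2$. Adding the probability of a wrong output, we find that with probability at least $1-\delta$ the output is $\sigma$ and
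$$T=O\big(\Gamma+(h_1+nh_2)L\big).\tag{13}$$

For $b_0=1$ we have $B_0=n^2$ and $\Lambda=O(\log\log h_1)$. Also $L=O(\log(1/\delta))$. The theorem now follows from (4), (12) and (13). $\square$

## B Lower bound analysis

We identify a comparison model with the law of the transcript that it generates. Let $\mathrm{kl}$ denote the Bernoulli divergence, and let $N_f$ count the comparisons of the unordered pair $f$. The standard change-of-measure inequality (see [15, Lemma 1]) states the following. For models $Q,P$ with probabilities $q_f,p_f$, an algorithm with $\mathbb E_Q[T]<\infty$, and an event $E$ determined when it stops,
$$\mathrm{KL}(Q\|P)=\sum_f\mathbb E_Q[N_f]\,\mathrm{kl}(q_f,p_f)\ge\mathrm{kl}(Q(E),P(E))\ge Q(E)\log\frac1{P(E)}-\log2.\tag{14}$$
In particular,
$$Q(E)\ge\tfrac12\ \text{ and }\ P(E)\le\delta\le\tfrac1{16}\quad\Longrightarrow\quad\mathrm{KL}(Q\|P)\ge\tfrac14\log(1/\delta).\tag{15}$$
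For $0<\gamma\le\frac14$, we use the elementary bounds
$$\mathrm{kl}(\tfrac12,\tfrac12\pm\gamma)\le3\gamma^2,\qquad\mathrm{kl}(\tfrac12+\gamma,\tfrac12)\le4\gamma^2,\qquad\mathrm{kl}(\tfrac12+\gamma,\tfrac12-\gamma)\le16\gamma^2.$$

Some of our constructions make nonadjacent comparisons exactly fair. Such a model is a limit of WST instances with the same ranking and the same adjacent gaps. The probability of returning a given ranking within $N$ comparisons is a polynomial in the comparison probabilities. Any guarantee with a fixed budget therefore extends to these limits.

*Proof of Theorem 3.*

**Upper bounds.** Run Backtrack-Rank with $b_0=\lceil g_1/n^2\rceil$. On $\mathcal C(g)$ we have $h_1\le B_0\le g_1+n^2$, so $\Lambda=\log2$. Both upper bounds follow from (4), (12) and (13).

**Confidence in expectation.** Take an algorithm that is $\delta$-correct on $\mathcal C(g)$ with finite expected cost. Let $Q$ have adjacent gaps $g_j^{-1/2}$, with all other comparisons noiseless.

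Reverse the probability of the $j$th adjacent pair $f_j$. The result is a WST instance in which those two items are swapped. Its new adjacent pairs are noiseless, so it also belongs to $\mathcal C(g)$. Apply (15) to the event that the ranking of $Q$ is returned. This gives $16\,\mathbb E_Q[N_{f_j}]/g_j\ge\frac14\log(1/\delta)$. Summing over $j$ yields $\mathcal E(g,\delta)\ge G\log(1/\delta)/64$.

**Confidence with high probability.** Take an algorithm that attains $N=\mathcal Q(g,\delta)$, and halt it after $N$ comparisons.

First make every pair noiseless except the top two items, whose gap is $g_1^{-1/2}$ in either direction. Let $Q$ make this pair fair. Under $Q$, one of the two rankings is returned with probability at most $\frac12$. Apply (15) to the event that this ranking is not returned. We obtain $3N/g_1\ge\frac14\log(1/\delta)$. This also covers the term $ng_2\log(1/\delta)$ when $n\le3$.

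For $n\ge4$, arrange $n-1$ items in a fixed *chain*, with all comparisons among them noiseless. A *slot* is a position between two consecutive chain items. In the model $P_a$, the remaining item occupies slot $a$. It has gap $g_2^{-1/2}$ against the two items bounding the slot, and its other comparisons are fair. This model is a limit of instances of $\mathcal C(g)$.

Let $Q$ make all comparisons of the remaining item fair. Each chain item bounds at most two slots, so
$$\sum_a\mathrm{KL}(Q\|P_a)\le6N/g_2.$$
For at least $n-3$ of the $n-2$ slots, the ranking of $P_a$ is returned with $Q$-probability at most $\frac12$. Applying (15) to each of these slots gives $N\ge(n-3)g_2\log(1/\delta)/24$.

**The search term.** If $n<32$, then $nG'=O(g_1)$ and the preceding bounds suffice. Let $n\ge32$. We show that any algorithm that succeeds within $N$ comparisons with probability at least $\frac12$ throughout $\mathcal C(g)$ has $N=\Omega(nG')$. This bounds $\mathcal Q$ directly. It also bounds $\mathcal E$, because a $\delta$-correct algorithm halted at four times its worst-case expected cost succeeds with probability at least $1-\frac1{16}-\frac14$.

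Halt the algorithm after $N$ comparisons, and put $k=\lfloor n/4\rfloor$. Form a chain of $n-k$ items, and place the other $k$ items in distinct slots chosen uniformly at random. Hidden item $j$ has gap $g_{2j}^{-1/2}$ against the two items bounding its slot. All other comparisons involving hidden items are fair. The sorted inverse squared adjacent gaps are
$$g_2,g_2,g_4,g_4,\dots,g_{2k},g_{2k},4,\dots,4,$$
so every such model is a limit of instances of $\mathcal C(g)$.

Let $T_j$ count the comparisons between hidden item $j$ and the chain. Put $M=n-2k\ge n/2\ge16$ and $t_j=Mg_{2j}/768$. Let $F_j$ be the event that the output is correct and $T_j\le t_j$. We claim that $\Pr(F_j)\le\frac18$.

Condition on the slots of the other hidden items. Item $j$ is then uniform over $M$ free slots, with corresponding models $P_a$. Let $Q$ make all its comparisons fair. For this calculation, stop the algorithm without output just before $T_j$ would exceed $t_j$. As above, $\sum_a\mathrm{KL}(Q\|P_a)\le6t_j/g_{2j}$. The $M$ correct outputs are distinct, so their $Q$-probabilities sum to at most $1$. Pinsker's and Jensen's inequalities bound the conditional probability of $F_j$ by
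$$\frac1M+\sqrt{\frac{3t_j}{Mg_{2j}}}\le\frac1{16}+\frac1{16}.$$
This proves the claim.

By Markov's inequality, $\sum_jt_j\mathbf 1_{F_j}<\frac12\sum_jt_j$ with probability at least $\frac34$. With positive probability, this happens and the output is also correct. On that event,
$$N\ge\sum_jT_j\ge\sum_jt_j(1-\mathbf 1_{F_j})>\frac12\sum_jt_j.$$
Since the profile is nonincreasing,
$$\sum_{j=1}^kg_{2j}\ge\frac12\sum_{i=2}^{2k+1}g_i\ge\frac{k}{n-2}\,G'\ge\frac{G'}5.$$
Hence $N=\Omega(nG')$. Taking the largest of the relevant lower bounds proves both statements. $\square$

*Proof of Proposition 4.* Let $P_j^-$ reverse the chosen pair in $P_j$. It is a WST instance with a different ranking. Over the first $\lfloor4^j/512\rfloor$ comparisons, $\mathrm{KL}(P_j\|P_j^-)\le\frac1{32}$, so the total variation distance is at most $\frac18$. Under $P_j$, the algorithm therefore returns $\sigma$ by that time with probability at most $\delta+\frac18$. It returns another ranking with probability at most $\delta$. Thus $P_j(T\le4^j/512)\le\frac14$.

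Call $j$ *fast* if it violates the stated inequality. For a fast $j$, the event
$$E_j=\{4^j/512<T\le4^j\log(j)/16\}$$
satisfies $P_j(E_j)\ge\frac12$. Let $P_\infty$ make the chosen pair fair. Over the first $\lfloor4^j\log(j)/16\rfloor$ comparisons, $\mathrm{KL}(P_j\|P_\infty)\le\frac14\log j$. By (14), $P_\infty(E_j)\ge1/(4\sqrt j)$.

If $E_j$ occurs for some $j\le J$, then $16T/\log J\le4^j<512T$. A given value of $T$ therefore belongs to only $O(\log\log J)$ of these events, and $\sum_{j\le J}P_\infty(E_j)=O(\log\log J)$. Each fast index contributes at least $1/(4\sqrt J)$ to this sum. So there are $O(\sqrt J\log\log J)$ fast indices up to $J$. $\square$
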